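\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\mS}{\mathbb S}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\bx}{\bar{\mathbf x}}
\newcommand{\by}{\bar{\mathbf y}}
\newcommand{\cS}{\mathcal S}
\newcommand{\bcS}{\bar{\mathcal S}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\stage}[1]{\medskip\noindent\underline{\emph{#1}}:}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Multipartite $p$-spin ground state energies --\\ asymptotic worst case accuracy of partially lifted RDT}
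\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Partially lifted random duality theory (pl RDT) bounds the ground state energy (GSE) of a multipartite pure $p$-spin model from above by a one-parameter formula in which the spin sets appear separately. We ask how wrong this formula can be. Throughout, $p\geq2$ is fixed, the spin sets are \emph{arbitrary} closed subsets of the unit sphere, and inequalities between normalized energies hold up to an additive error that vanishes, uniformly in the sets, as the dimension grows. We prove that the GSE is at least $\sqrt{1-(1-1/p)^p}>\sqrt{1-1/e}$ times the bound, and that this constant is optimal for every $p$. Without lifting, the optimal constant is $1/\sqrt p$. For identical spin sets we also find the worst case ratio of the bound to $\sqrt p$ times the single partite GSE. It never exceeds $1.261$. For $p\leq4$ this gives the optimal decoupling constant between the multipartite and single partite GSEs, which is $1+1/\sqrt2$ for $p=2$. The main tool is an asymptotic Sudakov--Fernique inequality for truncated distances.

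\vspace*{0.2in}\noindent{\bf Index Terms: Multipartite $p$-spin models; Ground state energy; Random duality theory; Gaussian comparison}.

\section{Introduction}

The free energy of the Sherrington--Kirkpatrick model \cite{SK} and of its $p$-spin extensions is given by Parisi's formula \cite{Parisi}, proved in \cite{Guerra,Tal06,Pan}. Those proofs use convexity of the covariance as a function of the overlap. Multipartite models lack this convexity, and their theory developed much later. For pure spherical models, Subag \cite{Subag} obtained a conditional formula, and the bounds of Dartois and McKenna \cite{DM} and of Bates and Sohn \cite{BS} determined the GSE for parts of equal size. Non-convex models have since been solved for centered Ising spins \cite{CIM}, spherical spins \cite{CM}, Ising spins in a field \cite{BM}, and independent bounded vector spins \cite{BCHIM} (see also \cite{CCM}). In particular, \cite{CIM,CM} show that balanced Ising and spherical models reduce to single partite ones.

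All of these results concern spheres or products of single-site spaces. For general spin sets, the classical estimate is that of Chevet and Gordon \cite{Chevet,Gordon}. Its $p$-fold form places the GSE between the maximum and the sum of the Gaussian widths of the sets, two numbers that may differ by a factor $p$. Majorizing measures \cite{Tal87} give the order of any Gaussian maximum, and Mourtada \cite{Mourtada} gave a similar description of the logarithm of the Wills functional \cite{Vitale} (see also \cite{PZ}). These descriptions hold up to universal factors that are not known to be sharp.

Our starting point is the work of Stojnic \cite{Sto}, which gives two bounds for arbitrary spin sets. The upper, pl RDT, bound replaces Gaussian widths by exponential moments and optimizes over one lifting parameter. The lower bound, proved there for even $p$, equals $\sqrt p$ times the single partite GSE when the sets are identical. The two agree on the sphere, and \cite{Sto} asks for which other sets they do. Agreement cannot be expected in general, since Ising spins already require infinitely many levels of replica symmetry breaking at zero temperature \cite{ACZ}. Someone who applies the bounds to a new set therefore needs to know something else: \emph{how far from the truth can they be?}

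We answer this question in the large dimensional limit, for fixed $p$ and up to a vanishing additive error. Theorem \ref{thm:multi} shows that the GSE is always at least $\sqrt{1-(1-1/p)^p}>0.795$ times the pl RDT bound, and that the constant is optimal. One lifting parameter thus reduces the worst case overestimate from a factor $\sqrt p$ to a factor below $1.258$. Theorem \ref{thm:single} determines the worst case ratio of the two bounds of \cite{Sto} for identical sets. It also shows that the reduction to a single partite model fails for general sets. The size of the worst failure is found exactly for $p\leq4$ and is only bracketed for $p\geq5$. Both theorems rest on Theorem \ref{thm:comp}, a comparison principle that needs domination of increments only up to a cutoff.

The proof of Theorem \ref{thm:comp} uses Guerra's hierarchical fields \cite{Guerra}, chosen adaptively as in \cite{BaM,CCM}. It also uses the log-concavity of the disorder given a sampled configuration. This route to overlap concentration is that of \cite{BM,BCHIM,CCM}, who trace it to an earlier quantitative proof of Parisi's formula. In those works a transitive symmetry removes the conditioning on the configuration. An arbitrary set has no symmetry. We instead prescribe the law of the whole configuration, in the spirit of Fernique \cite{Fernique} and of the single-site constraint in \cite{BCHIM}, and restrict that law to a suitable subset.

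\section{Main results}

Let $\mS^n$ be the unit sphere in $\mR^n$. A \emph{spin set} is a nonempty closed subset of $\mS^n$. Fix $p\geq2$, and let $A(\cdot,\dots,\cdot)$ be the $p$-linear form on $\mR^n$ with independent standard normal coefficients. For spin sets $\bcS=(\cS^{(1)},\dots,\cS^{(p)})$ and $\cS$, put
\[
\xi_n(\bcS)=\frac1{\sqrt n}\mE\max_{\x^{(j)}\in\cS^{(j)}}A(\x^{(1)},\dots,\x^{(p)}),
\qquad
\xi_{l,n}(\cS)=\frac{\sqrt p}{\sqrt n}\mE\max_{\x\in\cS}A(\x,\dots,\x).
\]
With $\g$ standard normal in $\mR^n$, define
\begin{equation}\label{eq:psi}
\psi_\cS(c)=\frac1{cn}\log\mE e^{c\sqrt n\max_{\x\in\cS}\g^T\x}-\frac c2,
\qquad
\xi_{u,n}(\bcS)=\min_{c\geq0}\Big(\frac c2+\sum_{j=1}^p\psi_{\cS^{(j)}}(c)\Big),
\end{equation}
where $\psi_\cS(0)=n^{-1/2}\mE\max_{\x\in\cS}\g^T\x$. Thus $cn\psi_\cS(c)$ is the logarithm of the Wills functional of $c\sqrt n\,\cS$. When all sets equal $\cS$, we write $\xi_n(\cS)$ and $\xi_{u,n}(\cS)$.

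The quantity $\xi_{u,n}$ is the pl RDT bound of \cite{Sto}, whose lifting parameter is $c_3=c\sqrt n$. The choice $c=0$ gives the Chevet--Gordon bound. By \cite[Theorem 1 and Remark 1]{Sto} and Jensen's inequality, $\xi_n(\bcS)\leq\xi_{u,n}(\bcS)$ for all $p$, and $\xi_{l,n}(\cS)\leq\xi_n(\cS)$ for even $p$.

Besides the Sudakov--Fernique inequality, we use four classical facts. For Lipschitz $h$ and $m>0$, let $\mathcal H_{m,s}h(\y)=\frac1m\log\mE e^{mh(\y+\sqrt s\g)}$.
\begin{itemize}
\item[(G1)] \emph{Concentration.} If $h$ is $L$-Lipschitz, then $\frac1m\log\mE e^{mh(\g)}\leq\mE h(\g)+mL^2/2$.
\item[(G2)] \emph{Convexity} (as in \cite{AC}). If $h(\y,w)$ is Lipschitz and jointly convex, then $\frac1m\log\mE e^{mh(\g,w)}$ is jointly convex in $(m,w)$. Indeed, by \cite{BD,Borell00} it is the supremum over adapted drifts $a$ of $\mE[h(B_1+m\int_0^1a_s\,ds,w)-\frac m2\int_0^1\|a_s\|^2ds]$, where $B$ is a Brownian motion.
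\item[(G3)] \emph{Reverse hypercontractivity} \cite{Borell82}. If $0<m\leq m'$ and $\bar m=(ms+m's')/(s+s')$, then $\mathcal H_{m,s}\mathcal H_{m',s'}h\geq\mathcal H_{\bar m,s+s'}h$. This is the inequality $\|U_\rho f\|_a\geq\|f\|_b$ for the Gaussian noise operator, valid for $f>0$, $0<a\leq b\leq1$ and $1-b=\rho^2(1-a)$. One takes $f=e^{m'h(\y+\sqrt{s+s'}\,\cdot)}$, $\rho^2=s/(s+s')$, $a=m/m'$ and $b=\bar m/m'$.
\item[(G4)] \emph{Brascamp--Lieb} \cite{BL}. A probability density $e^{-V}$ with $\nabla^2V\succeq I$ has covariance $\preceq I$.
\end{itemize}
By (G1) and (G2), $\psi_\cS$ is convex and $0\leq\psi_\cS\leq\psi_\cS(0)\leq1$. Also, $\psi_\cS(c)+c/2$ is nondecreasing. Hence all one-sided derivatives of $\psi_\cS$ lie in $[-\frac12,0]$. In particular, every sequence of such functions has a locally uniformly convergent subsequence.

\begin{theorem}\label{thm:comp}
Fix $r\geq1$ and let $n\to\infty$ along any sequence. For $1\leq j\leq r$, let $\cS^{(j)}\subseteq\mS^n$ be spin sets with $\psi_{\cS^{(j)}}\to\psi_j$ pointwise. Let $\psi_j$ be differentiable at $c_j>0$, and let $u_j>-2\psi_j'(c_j)$. Let $\omega$ be a fixed Lipschitz function on $[-1,1]^r$ such that
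\begin{equation}\label{eq:omega}
\omega(a)\geq\sum_{j=1}^r\min(1-a_j,u_j)\qquad\text{for }a\in[0,1]^r.
\end{equation}
Let $Y=Y_n$ be continuous centered Gaussian processes on $\prod_j\cS^{(j)}$, with variances bounded by a constant $v$, such that
$\frac12\mE(Y(\bx)-Y(\by))^2\geq\omega\big(((\x^{(j)})^T\y^{(j)})_{j\leq r}\big)$ for all $\bx,\by$. Then
\[
\liminf_{n}\frac1{\sqrt n}\mE\max_{\bx}Y(\bx)\geq\sum_{j=1}^rW_j,
\qquad W_j=\psi_j(c_j)-c_j\psi_j'(c_j).
\]
\end{theorem}

\begin{proof}
The proof has five parts. The first treats each set alone, the next three build a hierarchical model with concentrated overlaps, and the last interpolates. We fix $\varepsilon>0$, then $\eta$ and $\beta$, then an integer $k$, and only then let $n\to\infty$.

A \emph{weight} on a finite set is a function $w$ with values in $[-\infty,\infty)$. For a probability $\rho$, we write $\rho(w)$ for the mean of $w$, and $\rho_B$ for $\rho$ conditioned on $B$. Infima involving $\rho(w)$ run over the weights that are finite on the support of $\rho$. By monotonicity, these may be taken equal to $-\infty$ elsewhere.

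\stage{1) Individual sets} There is $\delta>0$ with the following property. If $f$ is convex on $(0,\infty)$, $f\leq\psi_j+\delta$ on $(0,2c_j]$, and $f(c_j)\geq\psi_j(c_j)-\delta$, then
\begin{equation}\label{eq:tangent}
f(c)+u_jc/2\geq W_j-\varepsilon\qquad\text{for all }c>0.
\end{equation}
Indeed, comparing difference quotients shows that any subgradient $s$ of such an $f$ at $c_j$ tends to $\psi_j'(c_j)$ as $\delta\to0$, uniformly in $f$. For small $\delta$ we then have $s+u_j/2\geq0$, and the left side of (\ref{eq:tangent}) is at least $f(c_j)-sc_j\geq W_j-\varepsilon$.

For $\eta\leq1/2$, let $\Sigma_j\subseteq\cS^{(j)}$ be an $\eta$-net with $|\Sigma_j|\leq(3/\eta)^n$. Passing to the net lowers $\max\g^T\x$ by at most $\eta\|\g\|$. H\"older's inequality with exponents $1/(1-\eta)$ and $1/\eta$ then gives $0\leq\psi_{\cS^{(j)}}(c)-\psi_{\Sigma_j}(c)\leq\eta(1+2c)$. For $\beta>\max_jc_j$ and a probability $\rho$ on $\Sigma_j$, set
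\[
L_j(c,w)=\frac1{cn}\log\mE\Big(\sum_{\x\in\Sigma_j}e^{\beta\sqrt n\g^T\x+w(\x)}\Big)^{c/\beta}-\frac c2,
\qquad
f_{j,\rho}(c)=\inf_w\Big(L_j(c,w)-\frac{\rho(w)}{\beta n}\Big).
\]
We have $|L_j(c,0)-\psi_{\cS^{(j)}}(c)|\leq\eta(1+2c)+\beta^{-1}\log(3/\eta)$. Choose $\eta$, and then $\beta$, so that this bound is at most $\min(\delta/2,\varepsilon)$ for $c\leq2\max_jc_j$. By (G2), $f_{j,\rho}$ is convex, and $0\leq f_{j,\rho}\leq L_j(\cdot,0)$.

Let $Z$ and $\langle\cdot\rangle$ be the partition function and Gibbs average of $\beta\sqrt n\g^T\x$ on $\Sigma_j$. With $m=c_j/\beta<1$, define the probability $\mu_j(\cdot)=\mE[Z^m\langle\cdot\rangle]/\mE Z^m$. If $\rho\leq D\mu_j$ for some $D$, two applications of Jensen's inequality give
\[
L_j(c_j,w)-L_j(c_j,0)=\frac1{c_jn}\log\frac{\mE[Z^m\langle e^w\rangle^m]}{\mE Z^m}
\geq\frac{\log\mu_j(e^{mw})}{c_jn}\geq\frac{\rho(w)}{\beta n}-\frac{\log D}{c_jn}.
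\]
Consequently,
\begin{equation}\label{eq:oneset}
\text{if }\rho\leq e^{o(n)}\mu_j,\text{ then }f=f_{j,\rho}\text{ satisfies (\ref{eq:tangent}) for large }n.
\end{equation}

\stage{2) A hierarchical model with a prescribed marginal} On $\Sigma=\prod_j\Sigma_j$, write $Y(\bx)=z_0^T\sigma(\bx)$ with $z_0$ a standard normal vector. Let $z_{l,j}$, $1\leq l<k$, $1\leq j\leq r$, be further independent standard normal vectors in $\mR^n$, and let $z$ denote all these vectors together. Set
\[
\cE_0=\sqrt n\,Y(\bx),\qquad\cE_{l,j}=\sqrt n\,z_{l,j}^T\x^{(j)},\qquad H=\theta^T\cE+w(\bx),
\qquad\theta=(\theta_0,(\theta_{l,j})).
\]
Level $l<k$ consists of $z_{l,1},\dots,z_{l,r}$, with $z_0$ added to level $1$, and carries the Gaussian measure. Level $k$ is $\bx$ and carries the counting measure. Writing $\int_l$ for integration over level $l$, define
\[
X_k=H,\qquad X_{l-1}=\frac kl\log\int_le^{lX_l/k},\qquad\cF(\theta,w)=X_0.
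\]
Let $P$ be the law of $(z,\bx)$ under which level $l$ has conditional density $e^{l(X_l-X_{l-1})/k}$ given the earlier levels. Let $\cG_l$ be generated by the first $l$ levels. For fixed $n$, the $X_l$ are smooth and Lipschitz in $z$, with derivatives of polynomial growth. This justifies the differentiations and integrations by parts below.

If $H$ is replaced by $H+\Delta$, the changes $D_l$ of $X_l$ satisfy $e^{lD_{l-1}/k}=\mE_P(e^{lD_l/k}|\cG_{l-1})$. Backward induction and Jensen's inequality give
\begin{equation}\label{eq:change}
k\log\mE_P(e^{\Delta/k}|\cG_i)\leq D_i\leq\log\mE_P(e^\Delta|\cG_i).
\end{equation}
Applying this to $s\Delta$ and expanding at $s=0$, we find
\begin{equation}\label{eq:der}
\frac{dX_i}{ds}=\mE_P(\Delta|\cG_i),\qquad
\frac1k\Var_P(\Delta|\cG_i)\leq\frac{d^2X_i}{ds^2}\leq\Var_P(\Delta|\cG_i).
\end{equation}
A translation of $z$ is such a perturbation, so each $X_i$ is convex in $z$. Given $\bx$, the Lebesgue density of $z$ is proportional to $e^{-V}$, where
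\begin{equation}\label{eq:V}
V=\frac12\|z\|^2-H+\frac1k\sum_{i=0}^{k-1}X_i.
\end{equation}
Since $H$ is affine in $z$, (G4) gives
\begin{equation}\label{eq:BL}
\Var_P(\cE_{l,j}|\bx)\leq n.
\end{equation}
Put $M_{i,j}=\mE_P(\x^{(j)}|\cG_i)$ and $q_{i,j}=\mE_P\|M_{i,j}\|^2$, so that $0\leq q_{0,j}\leq\dots\leq q_{k,j}=1$. The identity $\mE_P(\nabla V|\bx)=0$ and (\ref{eq:der}) yield
\begin{equation}\label{eq:ibp}
\partial_{\theta_{l,j}}\cF=\mE_P\cE_{l,j}=n\theta_{l,j}\Big(1-\frac1k\sum_{i=l}^{k-1}q_{i,j}\Big),
\qquad
\partial_{\theta_0}\cF=\mE_P\cE_0=n\theta_0\Gamma,
\end{equation}
where $\Gamma=\mE_P\|\sigma(\bx)\|^2-\frac1k\sum_{i=1}^{k-1}\mE_P\|\mE_P(\sigma(\bx)|\cG_i)\|^2\in[0,v]$.

For a probability $\mu$ on $\Sigma$, define
\[
F_\mu(\theta)=\inf_w\big(\cF(\theta,w)-\mu(w)\big).
\]
We have $\cF(\theta,w)\geq\max w$. By (\ref{eq:der}), the Hessian in $w$ on the support of $\mu$ is positive definite modulo constants. So there is a minimizer, unique modulo constants and smooth in $\theta$. Let $P_{\mu,\theta}$ be the corresponding law. Its $\bx$-marginal is $\mu$, and $\nabla F_\mu$ is given by (\ref{eq:ibp}) with $P=P_{\mu,\theta}$. Let $\Theta$ be the cube of all $\theta$ with coordinates in $[-\beta-2,\beta+2]$. On $\Theta$, $F_\mu$ is $C_1n$-Lipschitz with values in $[0,C_1n]$, where $C_1$ is independent of $n$ and $\mu$.

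When $\theta_{l,j}$ is increased by $s$, use the trial weight $w-s\mE_P(\cE_{l,j}|\bx)$. This gives an upper bound on $F_\mu$ that is exact at $s=0$. By (\ref{eq:der}) and (\ref{eq:BL}),
\begin{equation}\label{eq:semi}
\partial^2_{\theta_{l,j}}F_\mu\leq\mE_P\Var_P(\cE_{l,j}|\bx)\leq n.
\end{equation}
Finally, with $w$ the minimizer, define $\phi_{\mu,\theta}=\cF(\theta,w)-w$ on the support of $\mu$. For $\rho\ll\mu$, $\mu(B)>0$ and any $\theta'$,
\begin{align}
F_\rho(\theta)&\leq\rho(\phi_{\mu,\theta}),\label{eq:T1}\\
F_{\mu_B}(\theta')&\geq\mu_B(\phi_{\mu,\theta})+(\theta'-\theta)^T\mE_{P_{\mu,\theta}}(\cE|\bx\in B)+k\log\mu(B).\label{eq:T2}
\end{align}
For (\ref{eq:T1}), use $w$ as a trial weight. For (\ref{eq:T2}), take any $w'$ that is finite exactly on the support of $\mu_B$. Apply the lower bound in (\ref{eq:change}) with $i=0$ and $\Delta=(\theta'-\theta)^T\cE+w'-w$. By Jensen's inequality on $B$, this gives $\cF(\theta',w')-\cF(\theta,w)\geq k\log\mu(B)+\mE_P(\Delta|\bx\in B)$. Now subtract $\mu_B(w')$ and minimize over $w'$.

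\stage{3) Choice of the marginal} From now on $\mu=\bigotimes_j\mu_j$. We construct $\mathcal A\subseteq\Sigma$ with $\mu(\mathcal A)\geq e^{-o(n)}$ such that $\nu=\mu_{\mathcal A}$ satisfies
\begin{equation}\label{eq:energy}
\mE_P|\cE_{l,j}-\mE_P\cE_{l,j}|=o(n),\qquad P=P_{\nu,\theta},
\end{equation}
uniformly over all $\theta$ with coordinates in $[0,\beta+1]$.

Take a grid in $\Theta$ with at most $\sqrt n$ points and with mesh tending to zero. By (\ref{eq:T1}) for point masses, $\phi_{\mu,\theta}\geq0$. By (\ref{eq:T2}) with $\theta'=\theta$, we have $\mu(\phi_{\mu,\theta}>(C_1+1)n)\leq e^{-n/k}$. Discard these exceptional sets for all grid points. Classify the remaining $\bx$ by the integer parts of $\phi_{\mu,\theta}(\bx)$ at the grid points. There are at most $((C_1+1)n+1)^{\sqrt n}=e^{o(n)}$ classes. Let $\mathcal A$ be one of largest mass.

Let $B\subseteq\mathcal A$ have $\nu(B)\geq1/2$. At each grid point, (\ref{eq:T1}) and (\ref{eq:T2}) give $|F_{\nu_B}-F_\nu|\leq1+k\log(2/\mu(\mathcal A))$. By the Lipschitz bound,
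\begin{equation}\label{eq:pure}
\sup_\Theta|F_{\nu_B}-F_\nu|=o(n),\qquad\text{uniformly in such }B.
\end{equation}
Now fix $\theta,l,j$, and put $\gamma(\bx)=\mE_{P_{\nu,\theta}}(\cE_{l,j}|\bx)$. Let $\theta'$ be $\theta$ with $\theta_{l,j}$ increased by $s\in[-1,1]$. Apply (\ref{eq:semi})--(\ref{eq:T2}) with $\nu$ in place of $\mu$ to get
\[
F_{\nu_B}(\theta')\geq F_{\nu_B}(\theta)+s\nu_B(\gamma)-k\log2,
\qquad
F_\nu(\theta')\leq F_\nu(\theta)+s\nu(\gamma)+ns^2/2.
\]
With (\ref{eq:pure}), this gives $s(\nu_B(\gamma)-\nu(\gamma))\leq ns^2/2+o(n)$ for all $|s|\leq1$. Hence $|\nu_B(\gamma)-\nu(\gamma)|=o(n)$. Take for $B$ the heavier of the sets $\{\gamma\geq\nu(\gamma)\}$ and $\{\gamma<\nu(\gamma)\}$. Then $\nu(|\gamma-\nu(\gamma)|)=2\nu(B)|\nu_B(\gamma)-\nu(\gamma)|=o(n)$. Together with (\ref{eq:BL}), this proves (\ref{eq:energy}).

\stage{4) Concentration of overlaps} Let $P=P_{\nu,\theta}$ be as in (\ref{eq:energy}), and assume also that all $\theta_{l,j}\geq1/k$. Let $R_{i,j}=(\x^{(j)})^T\y^{(j)}$, where $\bx,\by$ are conditionally independent copies given $\cG_i$. We claim that for large $n$, uniformly in $\theta$,
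\begin{equation}\label{eq:overlap}
\frac1k\sum_{i=1}^{k-1}\mE_P|R_{i,j}-q_{i,j}|\leq Ck^{-1/6},
\end{equation}
with $C$ an absolute constant. We drop the index $j$, and put $\Lambda_i=\Cov_P(\x|\cG_i)$ and $Q_i=\|M_i\|^2$. Matrix norms are operator norms. For $l\leq i<k$, (\ref{eq:der}) reads
\begin{equation}\label{eq:hess}
\nabla_{z_l}X_i=\sqrt n\,\theta_lM_i,\qquad
\frac{n\theta_l^2}k\Lambda_i\preceq\nabla_{z_l}^2X_i\preceq n\theta_l^2\Lambda_i.
\end{equation}

Under a density $e^{-U}$, integration by parts gives $\mE\nabla^2U=\mE\nabla U\nabla U^T\succeq0$. For the conditional law of level $l<k$ given $\cG_{l-1}$, this implies $\frac lk\mE_P(\nabla^2_{z_l}X_l|\cG_{l-1})\preceq I$. By (\ref{eq:hess}), $\mE_P(\Lambda_l|\cG_{l-1})\preceq(k^4/n)I$. The same holds for $l=k$, as $\Lambda_k=0$. Since $\Lambda_{l-1}=\mE_P(\Lambda_l|\cG_{l-1})+\Cov_P(M_l|\cG_{l-1})$, we get $\mE_P\|\Lambda_{l-1}\|\leq k^4/n+q_l-q_{l-1}$. Thus, for $n\geq k^5$,
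\begin{equation}\label{eq:cov}
\sum_{i=0}^{k-1}\mE_P\|\Lambda_i\|\leq2.
\end{equation}
Both $R_i-\x^TM_i$ and $\x^TM_i-Q_i$ have second moment at most $\mE_P\|\Lambda_i\|$. Therefore
\begin{equation}\label{eq:thermal}
\frac1k\sum_{i=1}^{k-1}\mE_P|\x^TM_i-Q_i|\leq\sqrt{2/k},\qquad
\frac1k\sum_{i=1}^{k-1}\mE_P|R_i-Q_i|\leq2\sqrt{2/k}.
\end{equation}

Next condition on $\bx$. The derivative of (\ref{eq:V}) in $z_l$, in the direction $\x$, equals $\sqrt n\,\theta_l\zeta_l$, where
\[
\zeta_l=\frac{\cE_l}{n\theta_l}-1+\frac1k\sum_{i=l}^{k-1}\x^TM_i.
\]
The same integration by parts, with (\ref{eq:hess}) and (\ref{eq:cov}), gives $\mE_P\zeta_l^2\leq1/(n\theta_l^2)+2/k\leq3/k$. Put $T_l=\frac1k\sum_{i=l}^{k-1}Q_i$ and $T_k=0$. By (\ref{eq:ibp}), (\ref{eq:energy}) and (\ref{eq:thermal}), for large $n$,
\[
\mE_P|T_l-\mE_PT_l|\leq\sqrt{3/k}+\sqrt{2/k}+o(1)\leq4/\sqrt k.
\]
Let $b=\lceil k^{2/3}\rceil$ and $1\leq l\leq k-b$. The average of $Q_l,\dots,Q_{l+b-1}$ is $\frac kb(T_l-T_{l+b})$. For $i$ in this window, $\mE_P|Q_i-Q_l|\leq2\mE_P\|M_i-M_l\|\leq2\sqrt{q_{l+b}-q_l}$. Hence
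\[
\mE_P|Q_l-q_l|\leq4\sqrt{q_{l+b}-q_l}+8\sqrt k/b.
\]
We have $\sum_l(q_{l+b}-q_l)\leq b$, and fewer than $b$ indices are left out. It follows that
\[
\frac1k\sum_{l=1}^{k-1}\mE_P|Q_l-q_l|\leq4\sqrt{b/k}+8\sqrt k/b+b/k.
\]
With (\ref{eq:thermal}), this proves (\ref{eq:overlap}).

\stage{5) Interpolation} For each $j$, let $(\pi_{l,j})_{1\leq l<k}$ be a probability vector. For $t\in[0,1]$, set $\theta_0=\beta\sqrt{1-t}$ and $\theta_{l,j}=(k^{-2}+\beta^2t\pi_{l,j})^{1/2}$. Define
\[
\Phi(t,\pi)=\frac1nF_\nu(\theta)-\frac{\beta^2t}2\sum_{l,j}\pi_{l,j}\frac lk(1-u_j),
\qquad
\Phi_*(t)=\min_\pi\Phi(t,\pi).
\]
For $0<t<1$, (\ref{eq:ibp}) gives
\[
\partial_{\pi_{l,j}}\Phi=\frac{\beta^2t}2G_{l,j},\qquad
\partial_t\Phi=\frac{\beta^2}2\Big(\sum_{l,j}\pi_{l,j}G_{l,j}-\Gamma\Big),\qquad
G_{l,j}=\frac1k\Big(lu_j+\sum_{i=l}^{k-1}(1-q_{i,j})\Big).
\]
At a minimizing $\pi$, the vector $\pi_{\cdot,j}$ is supported on the minimizers of $G_{\cdot,j}$. Compare with the first $l$ for which $1-q_{l,j}\leq u_j$, or with $l=k-1$ if there is none. Since $q_{i,j}$ is nondecreasing in $i$,
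\[
\sum_l\pi_{l,j}G_{l,j}\leq\frac{1+u_j}k+\frac1k\sum_{i=1}^{k-1}\min(1-q_{i,j},u_j).
\]
On the other hand, $\mE_P\|\sigma(\bx)\|^2-\mE_P\|\mE_P(\sigma(\bx)|\cG_i)\|^2=\frac12\mE_P\|\sigma(\bx)-\sigma(\by)\|^2$ for conditionally independent copies given $\cG_i$. The hypothesis on $Y$, (\ref{eq:overlap}) and (\ref{eq:omega}) therefore give
\[
\Gamma\geq\frac1k\sum_{i=1}^{k-1}\mE_P\,\omega(R_{i,1},\dots,R_{i,r})
\geq\frac1k\sum_{i=1}^{k-1}\sum_j\min(1-q_{i,j},u_j)-O(k^{-1/6}).
\]
So $\partial_t\Phi\leq C_2\beta^2k^{-1/6}$ at every minimizer, where $C_2$ depends only on $r$, $\omega$ and the $u_j$. This bounds the upper right derivative of the continuous function $\Phi_*$. Hence
\begin{equation}\label{eq:interp}
\Phi_*(1)\leq\Phi_*(0)+C_2\beta^2k^{-1/6}.
\end{equation}

At $t=0$, use the trial weight $w=0$. By (\ref{eq:ibp}), lowering all $\theta_{l,j}$ from $1/k$ to $0$ changes $\cF$ by at most $nr/(2k)$. What remains is $k\log\mE(\sum_{\bx}e^{\beta\sqrt nY(\bx)})^{1/k}$. By (G1),
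\begin{equation}\label{eq:end0}
\Phi_*(0)\leq\frac\beta{\sqrt n}\mE\max Y+r\log(3/\eta)+\frac{r+\beta^2v}{2k}.
\end{equation}

At $t=1$ we have $\theta_0=0$. Lowering $\theta_{l,j}$ to $\theta^*_{l,j}=\beta\sqrt{\pi_{l,j}}$ does not increase $F_\nu$, again by (\ref{eq:ibp}). For weights of the form $\sum_jw_j(\x^{(j)})$, the model splits into $r$ independent models, whose quantities we mark by $(j)$. Since $\mu$ is a product, the sum of their minimizing weights produces the marginal $\mu$, and so it is the minimizer. Thus $\phi_{\mu,\theta^*}=\sum_j\phi^{(j)}_{\mu_j,\theta^*}$. Let $\nu_j$ be the marginals of $\nu$. By (\ref{eq:T2}) and then (\ref{eq:T1}),
\[
F_\nu(\theta^*)\geq\sum_j\nu_j(\phi^{(j)}_{\mu_j,\theta^*})+k\log\mu(\mathcal A)\geq\sum_jF^{(j)}_{\nu_j}(\theta^*)-o(n).
\]
Put $\bar c_j=\beta\sum_l\pi_{l,j}l/k$. For each weight, merge the Gaussian levels of the $j$-th model by (G3), starting with the innermost two. The result is a single level with exponent $\bar c_j/\beta$. Hence $F^{(j)}_{\nu_j}(\theta^*)\geq\beta n(f_{j,\nu_j}(\bar c_j)+\bar c_j/2)$. Since $\nu_j\leq\mu_j/\mu(\mathcal A)$, (\ref{eq:oneset}) applies. Uniformly in $\pi$,
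\begin{equation}\label{eq:end1}
\frac{\Phi(1,\pi)}\beta\geq\sum_j\Big(f_{j,\nu_j}(\bar c_j)+\frac{u_j\bar c_j}2\Big)-o(1)\geq\sum_jW_j-r\varepsilon-o(1).
\end{equation}
Combine (\ref{eq:interp})--(\ref{eq:end1}), and recall that $\beta^{-1}\log(3/\eta)\leq\varepsilon$. Letting $n\to\infty$ and then $k\to\infty$ gives $\liminf n^{-1/2}\mE\max Y\geq\sum_jW_j-2r\varepsilon$. As $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
If $\omega(a)=\sum_j(1-a_j)$, the conclusion follows from the Sudakov--Fernique inequality, because $W_j\leq\psi_j(0)$. Truncated distances are in general not the increments of a Gaussian process, so that inequality does not apply to them. Also, (\ref{eq:omega}) is needed only for nonnegative overlaps, which is why the parity of $p$ plays no role below.
\end{remark}

We now pass to $p$-spin processes. Call $u\in[0,1]$ a \emph{scale} of $\psi$ at $c\geq0$ if $-u/2$ is a one-sided derivative of $\psi$ at $c$. Define the continuous function
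\[
\lambda(u_1,\dots,u_p)=\sqrt{\frac{\sum_ju_j}{1-\prod_j(1-u_j)}}\quad\text{on }[0,1]^p,\qquad\lambda(0)=1.
\]
In the variable $u_1$, we have $\lambda^2=(u_1+s)/(1-\Pi+\Pi u_1)$, where $s=\sum_{j>1}u_j$ and $\Pi=\prod_{j>1}(1-u_j)$. The derivative is $(1-\Pi-\Pi s)/(1-\Pi+\Pi u_1)^2$, and $\Pi(1+s)\leq\prod_{j>1}(1-u_j^2)\leq1$. Hence
\begin{equation}\label{eq:lambda}
\lambda\text{ is nondecreasing and concave in each variable separately.}
\end{equation}

\begin{corollary}\label{cor:lower}
Assume that $\psi_{\cS^{(j)}}\to\psi_j$ for $1\leq j\leq p$. Let $u_j$ be a scale of $\psi_j$ at $c_j\geq0$. Then
\begin{align}
\sum_{j=1}^p\Big(\psi_j(c_j)+\frac{c_ju_j}2\Big)&\leq\lambda(u_1,\dots,u_p)\liminf_n\xi_n(\bcS),\label{eq:cormulti}\\
p\Big(\psi_1(c_1)+\frac{c_1u_1}2\Big)&\leq\lambda(u_1,\dots,u_1)\liminf_n\xi_{l,n}(\cS^{(1)}).\label{eq:corsingle}
\end{align}
\end{corollary}

\begin{proof}
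A one-sided derivative of a convex function is a limit of derivatives at nearby points. We may thus assume that $c_j>0$ and that $\psi_j$ is differentiable there. Take $u_j'>u_j$ and put $\lambda_*=\lambda((\min(u_j',1))_j)$. For $a\in[0,1]^p$ and $d_j=\min(1-a_j,u_j')$, (\ref{eq:lambda}) gives
\[
\sum_jd_j=\lambda(d)^2\Big(1-\prod_j(1-d_j)\Big)\leq\lambda_*^2\Big(1-\prod_ja_j\Big).
\]
Apply Theorem \ref{thm:comp} with $r=p$, $Y=\lambda_*A$ and $\omega(a)=\lambda_*^2(1-\prod_ja_j)$. Letting $u_j'\downarrow u_j$ gives (\ref{eq:cormulti}). For (\ref{eq:corsingle}), take all $u_j'$ equal to $u_1'$, and use $r=1$, $Y(\x)=\lambda_*A(\x,\dots,\x)/\sqrt p$ and $\omega(a)=\lambda_*^2(1-a^p)/p$.
\end{proof}

\section{Worst case accuracy}

We first describe the sets that will show optimality. They are embeddings of Derrida's random energy model \cite{Derrida} into spherical caps.

Fix $\delta\in(0,1)$ and a unit vector $\e$. For $\tau>0$ small enough in terms of $\delta$, and $n$ large, there is a set $\cT_\tau\subset\mS^n\cap\e^\perp$ of $\lceil e^{\tau^2n/2}\rceil$ points with pairwise overlaps in $[0,\delta]$. To see this, draw the points uniformly from a subsphere of codimension two. By a union bound, all overlaps are at most $\delta/2$ in absolute value with high probability. Then map $\y$ to $\sqrt{1-\delta/2}\,\y+\sqrt{\delta/2}\,\e'$, where $\e'$ is the remaining orthogonal direction.

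For $0<u\leq1$, put
\[
\cS(u,\tau)=\sqrt{1-u}\,\e+\sqrt u\,\cT_\tau.
\]
Sudakov--Fernique comparison with independent variables gives $\psi_{\cT_\tau}(0)\geq\tau\sqrt{1-\delta}-o(1)$. In (\ref{eq:psi}), integrate out $\g^T\e$ and apply Jensen's inequality to the rest. Uniformly in $c\geq0$,
\begin{equation}\label{eq:ex1}
\psi_{\cS(u,\tau)}(c)\geq\tau\sqrt{u(1-\delta)}-cu/2-o(1).
\end{equation}
All overlaps in $\cS(u,\tau)$ are at least $1-u$. Another comparison with independent variables therefore gives
\begin{equation}\label{eq:ex2}
\max\big(\xi_n(\cS(u,\tau)),\ \xi_{l,n}(\cS(u,\tau))\big)\leq\tau\sqrt{p(1-(1-u)^p)}+o(1).
\end{equation}

Below, $\epsilon_n$ denotes a sequence that tends to zero and depends only on $p$. A constant is \emph{optimal} if no better constant works with any such sequence.

\subsection{Arbitrary spin sets}

\begin{theorem}\label{thm:multi}
Fix $p\geq2$ and set $\kappa_p=\sqrt{1-(1-1/p)^p}$. For all spin sets $\cS^{(1)},\dots,\cS^{(p)}\subseteq\mS^n$,
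\begin{equation}\label{eq:main}
\kappa_p\,\xi_{u,n}(\bcS)-\epsilon_n\leq\xi_n(\bcS)\leq\xi_{u,n}(\bcS).
\end{equation}
For the bound without lifting, $\xi_n(\bcS)\geq p^{-1/2}\sum_j\psi_{\cS^{(j)}}(0)-\epsilon_n$. Both $\kappa_p$ and $p^{-1/2}$ are optimal, even for identical spin sets.
\end{theorem}

\begin{proof}
The upper bound is from \cite{Sto}. We prove the lower bounds and then their optimality.

\stage{Lower bounds} If one of them failed, it would fail by a fixed margin along some sequence of sets with $n\to\infty$. Pass to a subsequence on which $\psi_{\cS^{(j)}}\to\psi_j$ and $\xi_n(\bcS)\to\xi$. The bound without lifting then follows from (\ref{eq:cormulti}) with $c_j=0$, since $\lambda\leq\lambda(1,\dots,1)=\sqrt p$.

Let $c\geq0$ minimize $c/2+\sum_j\psi_j(c)$, and let $U$ be the minimum. As $\limsup\xi_{u,n}\leq U$, it suffices to prove $\kappa_pU\leq\xi$. By (\ref{eq:lambda}) and the arithmetic-geometric mean inequality,
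\begin{equation}\label{eq:amgm}
\lambda(u)\leq1/\kappa_p\qquad\text{whenever }\sum_ju_j\leq1.
\end{equation}
Let $u_j^+$ be the scale given by the right derivative at $c$. By minimality, $\sum_ju_j^+\leq1$. If $c=0$, then (\ref{eq:cormulti}) and (\ref{eq:amgm}) finish the argument.

If $c>0$, the left derivatives give scales $u_j^-$ with $\sum_ju_j^-\geq1$. Change $u^+$ into $u^-$ one coordinate at a time. We find two vectors of scales $u',u''$ that differ in at most one coordinate and satisfy $\sum_ju_j'\leq1\leq\sum_ju_j''$. Choose $\alpha\in[0,1]$ so that $\bar u=\alpha u'+(1-\alpha)u''$ has sum $1$. Average (\ref{eq:cormulti}) for $u'$ and $u''$, with all $c_j=c$. Concavity in the one coordinate that varies gives
\[
U\leq\big(\alpha\lambda(u')+(1-\alpha)\lambda(u'')\big)\xi\leq\lambda(\bar u)\,\xi\leq\xi/\kappa_p.
\]

\stage{Optimality} Take all sets equal to $\cS(1/p,\tau)$. By (\ref{eq:ex1}), the terms linear in $c$ cancel in (\ref{eq:psi}), and $\xi_{u,n}\geq\tau\sqrt{p(1-\delta)}-o(1)$. By (\ref{eq:ex2}), $\xi_n\leq\kappa_p\tau\sqrt p+o(1)$. For $\cS=\cS(1,\tau)$, the same estimates give $p\psi_\cS(0)\geq p\tau\sqrt{1-\delta}-o(1)$ and $\xi_n\leq\tau\sqrt p+o(1)$. In both cases $\delta$ is arbitrary.
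\end{proof}

\begin{remark}
The constant $\kappa_p^2$ and inequality (\ref{eq:amgm}) are those of randomized rounding for MAX SAT \cite{GW}. Changing one coordinate at a time is the one-dimensional Shapley--Folkman argument.
\end{remark}

\subsection{Identical spin sets}

Let $h_p(u)=\lambda(u,\dots,u)=\sqrt{pu/(1-(1-u)^p)}$. Let $K_p$ be the value at $1/p$ of the least concave majorant of $h_p$ on $[0,1]$, that is,
\[
K_p=\max\big\{\alpha h_p(u_1)+(1-\alpha)h_p(u_2):\ \alpha,u_1,u_2\in[0,1],\ \alpha u_1+(1-\alpha)u_2=1/p\big\}.
\]

\begin{theorem}\label{thm:single}
Fix $p\geq2$. For every spin set $\cS\subseteq\mS^n$,
\begin{equation}\label{eq:sandwich}
\xi_{u,n}(\cS)\leq K_p\,\xi_{l,n}(\cS)+\epsilon_n,
\end{equation}
and $K_p$ is optimal. The optimal constant $D_p$ in $\xi_n(\cS)\leq D_p\,\xi_{l,n}(\cS)+\epsilon_n$ satisfies
\begin{equation}\label{eq:Dp}
\max_{s\in\{1,\dots,p\}}\Big(1+\sqrt{\frac sp}-\frac sp\Big)\leq D_p\leq K_p\leq1.261.
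\end{equation}
For $p\in\{2,3,4\}$, one has $D_p=K_p=1+(\sqrt p-1)/p$.
\end{theorem}

\begin{proof}
We prove (\ref{eq:sandwich}), give the extremal sets, and then evaluate the constants.

\stage{The inequality} As before, assume $\psi_\cS\to\psi$ and $\xi_{l,n}(\cS)\to\xi_l$. Let $c$ minimize $c/2+p\psi(c)$, with minimum $U$. If $c=0$, the scale $u^+$ is at most $1/p$, and (\ref{eq:corsingle}) gives $U\leq h_p(1/p)\xi_l\leq K_p\xi_l$. If $c>0$, then $1/p=\alpha u^++(1-\alpha)u^-$ for some $\alpha\in[0,1]$. Averaging (\ref{eq:corsingle}) gives $U\leq(\alpha h_p(u^+)+(1-\alpha)h_p(u^-))\xi_l\leq K_p\xi_l$. This proves (\ref{eq:sandwich}), and hence $D_p\leq K_p$.

\stage{Optimality of $K_p$} For $u_1,u_2\in(0,1]$ and small $\tau$, put $\tau_i=\tau/\sqrt{1-(1-u_i)^p}$ and
\begin{equation}\label{eq:union}
\cS=\cS(u_1,\tau_1)\cup\cS(u_2,\tau_2).
\end{equation}
The maximum over each of the two pieces has variance at most $1$. So (\ref{eq:ex2}) gives $\xi_{l,n}(\cS)\leq\tau\sqrt p+o(1)$. Suppose that $\alpha u_1+(1-\alpha)u_2=1/p$. Since $\psi_\cS$ dominates the functions of both pieces, averaging (\ref{eq:ex1}) gives
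\[
\xi_{u,n}(\cS)\geq\tau\sqrt{p(1-\delta)}\,\big(\alpha h_p(u_1)+(1-\alpha)h_p(u_2)\big)-o(1).
\]
By continuity, the bracket can be made arbitrarily close to $K_p$.

\stage{Lower bound on $D_p$} Take (\ref{eq:union}) with $u_1=1$ and $u_2=u$. Choose $\x^{(1)},\dots,\x^{(s)}\in\cT_\tau$ to maximize $A(\x^{(1)},\dots,\x^{(s)},\e,\dots,\e)$. These $|\cT_\tau|^s$ variables have correlations at most $\delta$, so their expected maximum is at least $\sqrt n(\tau\sqrt{s(1-\delta)}-o(1))$. For each $j>s$, keep these vectors fixed and choose $\y_j\in\cT_{\tau_2}$ to maximize the same expression with $\y_j$ in place of $\e$ in slot $j$. Put $\x^{(j)}=\sqrt{1-u}\,\e+\sqrt u\,\y_j$.

Now expand $A(\x^{(1)},\dots,\x^{(p)})$. The restrictions of $A$ given by the different choices of $\mR\e$ or $\e^\perp$ in the last $p-s$ slots are independent. Terms with two or more $\y_j$ therefore have mean zero. Each term with exactly one has mean $\sqrt n\,\psi_{\cT_{\tau_2}}(0)$ times its coefficient. Since $\tau_2\sqrt u\geq\tau/\sqrt p$,
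\[
\xi_n(\cS)\geq\sqrt{1-\delta}\,(1-u)^{p/2}\,\tau\Big(\sqrt s+\frac{p-s}{\sqrt p}\Big)-o(1).
\]
Divide by $\tau\sqrt p$ and let $u,\delta\to0$. This gives the first inequality in (\ref{eq:Dp}).

\stage{The case $p\leq4$} In view of (\ref{eq:Dp}) with $s=1$, it suffices to show that $h_p(u)\leq1+(\sqrt p-1)u$. With $a=1-u$ and $b=1-1/\sqrt p$, this says that
\[
\chi(a)=a^{-p}\Big((1-ba)^2\sum_{i=0}^{p-1}a^i-1\Big)
=(1-2b)a^{1-p}+(1-b)^2\sum_{i=2}^{p-1}a^{i-p}+b^2-2b+b^2a
\]
is nonnegative on $(0,1]$. For $p\leq4$ we have $b\leq1/2$, so $\chi$ is convex. Moreover, $\chi(1)=0$ and $\chi'(1)=(\sqrt p-1)(\sqrt p-3)/2<0$. The claim follows.

\stage{The bound $1.261$} Put $y=pu/2$. An upper convergent of Lambert's continued fraction $y\coth y=1+y^2/(3+y^2/(5+y^2/(7+\cdots)))$ gives
\[
h_p(u)^2\leq\frac{2y}{1-e^{-2y}}=y+y\coth y\leq1+y+\frac{y^2(35+y^2)}{105+10y^2}.
\]
The right side is at most $(1+0.522y)^2$ provided that $4.62-6.39y+0.44y^2+1.72y^3\geq0$. For $y\geq2$, the cubic term dominates the linear one. For $0\leq y\leq2$, the inequalities $y^2\geq2y-1$ and $y^3\geq3y-2$ bound the polynomial below by $0.74-0.35y>0$. Thus $h_p(u)\leq1+0.261pu$, and $K_p\leq1.261$.
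\end{proof}

\medskip\noindent\underline{\emph{\textbf{Values of the constants}}}\medskip

For an $n\times n$ standard normal matrix $A$, Theorem \ref{thm:single} and the lower bound of \cite{Sto} give, uniformly over spin sets,
\[
\sqrt2\,\mE\max_{\x\in\cS}\x^TA\x\leq\mE\max_{\x,\y\in\cS}\x^TA\y
\leq\Big(1+\frac1{\sqrt2}\Big)\mE\max_{\x\in\cS}\x^TA\x+o(\sqrt n).
\]
The sphere asymptotically attains the left constant, and the sets (\ref{eq:union}) approach the right one.

Table \ref{tab} lists further values. The number $1.261$ is nearly the best one valid for all $p$. Indeed, taking $u_1=0$, $u_2=2/p$ and $\alpha=1/2$ gives $\liminf_pK_p\geq\frac12\big(1+\sqrt{2/(1-e^{-2})}\big)>1.260$.

\begin{table}[h]
\caption{Worst case constants from Theorems \ref{thm:multi} and \ref{thm:single}}\label{tab}\vspace{.1in}
\centering\def\arraystretch{1.2}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$p$ & $2$ & $3$ & $4$ & $5$ & $6$ & $p\to\infty$\\\hline\hline
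$1/\sqrt p$ (no lifting) & $0.7071$ & $0.5774$ & $0.5000$ & $0.4472$ & $0.4082$ & $0$\\\hline
$\kappa_p$ (partial lifting) & $0.8660$ & $0.8389$ & $0.8268$ & $0.8200$ & $0.8155$ & $0.7951$\\\hline
$D_p$ (at most $1.261$) & $1.2071$ & $1.2440$ & $1.2500$ & $\geq1.247$ & $\geq1.244$ & $\geq1.25$\\\hline
\end{tabular}
\end{table}

\subsection{Discussion}

The proofs suggest reading partial lifting as replacing the covariance $\prod_ja_j$ by the positive part of its tangent plane at $(1,\dots,1)$. The relative error in the increments is largest where this plane vanishes and all overlaps equal $1-1/p$. The extremal sets of Theorem \ref{thm:multi} have their overlaps close to that point.

The single partite bound can fail for a further reason. Different parts may use different regions of the same set, as they do in (\ref{eq:union}). These sets also show that the derivative in Theorem \ref{thm:comp} cannot be replaced by an arbitrary subgradient. Otherwise (\ref{eq:sandwich}) would hold with the constant $1/\kappa_p$, whereas $K_2>1/\kappa_2$. Note also that every spin set is the intersection of its convex hull with $\mS^n$. Convexity in this sense, which is discussed in \cite{Sto}, thus improves none of the constants.

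Two questions remain open.
\begin{enumerate}
\item What is the exact value of $D_p$ for $p\geq5$?
\item Can one take $\epsilon_n=O(n^{-1/2})$? Our argument gives no rate, so it says nothing about sets whose normalized GSE tends to zero.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{AC} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.

\bibitem{ACZ} A. Auffinger, W.-K. Chen, and Q. Zeng. The SK model is infinite step replica symmetry breaking at zero temperature. \emph{Comm. Pure Appl. Math.} 73, 2020.

\bibitem{BaM} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174, 2019.

\bibitem{BS} E. Bates and Y. Sohn. Balanced multi-species spin glasses. arXiv:2507.06522.

\bibitem{Borell82} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.

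\bibitem{Borell00} C. Borell. Diffusion equations and geometric inequalities. \emph{Potential Anal.} 12, 2000.

\bibitem{BD} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1998.

\bibitem{BCHIM} J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744.

\bibitem{BM} J. Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{CCM} F. Camilli, P. Contucci, and E. Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240.

\bibitem{CIM} H.-B. Chen, V. Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.

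\bibitem{CM} H.-B. Chen and J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.

\bibitem{Chevet} S. Chevet. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, Exp. 19, 1977--78.

\bibitem{DM} S. Dartois and B. McKenna. Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement. arXiv:2404.03627.

\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.

\bibitem{Fernique} X. Fernique. \'Evaluations de processus gaussiens compos\'es. In \emph{Probability in Banach Spaces}, Lecture Notes in Math. 526, 1976.

\bibitem{GW} M. X. Goemans and D. P. Williamson. New $3/4$-approximation algorithms for the maximum satisfiability problem. \emph{SIAM J. Discrete Math.} 7, 1994.

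\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.

\bibitem{Guerra} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.

\bibitem{Mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

\bibitem{Pan} D. Panchenko. The Parisi formula for mixed $p$-spin models. \emph{Ann. Probab.} 42, 2014.

\bibitem{Parisi} G. Parisi. Infinite number of order parameters for spin-glasses. \emph{Phys. Rev. Lett.} 43, 1979.

\bibitem{PZ} R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

\bibitem{SK} D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.} 35, 1975.

\bibitem{Sto} M. Stojnic. Ground state energies of multipartite $p$-spin models -- partially lifted RDT view. arXiv:2509.05916.

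\bibitem{Subag} E. Subag. TAP approach to multispecies spherical spin glasses II: the free energy of the pure models. \emph{Ann. Probab.} 51, 2023.

\bibitem{Tal87} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.

\bibitem{Tal06} M. Talagrand. The Parisi formula. \emph{Ann. of Math.} 163, 2006.

\bibitem{Vitale} R. A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24, 1996.

\end{thebibliography}

\end{document}
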